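# Stability of the componentwise fractional order gradient method: thresholds in dimension and step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional order gradient method (FOGM) of order $1<\alpha<2$ uses the step size $\rho(s+\delta)^{1-\alpha}$, where $s$ is the length of the previous step. Its main attraction is that, for one variable, it stays bounded for arbitrary $\rho$. We determine when this survives in the componentwise vector form, allowing $s$ to add up the last $m$ steps of a coordinate. The original method has $m=1$. For $\delta>0$, the method is ultimately bounded for every $\rho$ and every smooth convex function with quadratic growth if and only if the dimension is at most $m+1$. In higher dimension, let $K=L\rho\delta^{1-\alpha}$, where $L$ is the Lipschitz constant of the gradient. On strongly convex quadratics the method is ultimately bounded for $K<2+2\cos\frac{\pi}{m+2}$, and this constant is best possible if $m=1$ or $\alpha>3/2$. Thus the original method replaces the classical threshold $2$ by exactly $3$. On smooth convex functions with quadratic growth, the threshold valid in all dimensions lies between $5/2$ and $(3+\sqrt5)/2$. For $\delta=0$ and $m=1$, every $\rho$ gives an open set of divergent initial data on a logistic regression problem in three variables.

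## I. Introduction

Fractional order calculus has been brought into optimization in the hope of removing some weaknesses of the gradient method (GM). One of them is the choice of step size. If the gradient has Lipschitz constant $L$, a step size above $2/L$ can make the GM diverge, and $L$ is seldom known.

In [2], the first derivative was replaced by a fractional derivative whose lower terminal follows the iterates. Its leading term gives a GM whose step size is a power of the previous step length. In [1], Chen, Wei and Wang analyzed this FOGM for convex functions of one variable. Their central finding is that, for orders $1<\alpha<2$, the iterates approach a bounded region whatever the step size. They also proposed to treat vectors by applying the rule to each component. Related designs, including a fixed memory step, are given in [3]. Componentwise updates were used to train neural networks in [4], where the limit is identified under the assumption that the iteration converges. Rates in several variables were obtained in [5], with step sizes restricted in terms of the smoothness constants.

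Similar questions arise for other adaptive methods. Adam can fail on online and stochastic convex problems [6]. AdaGrad with step sizes computed from past gradients only is analyzed in [7]. Stability limits of Adam and of non-Euclidean gradient descent on quadratics are studied in [8], [9]. To our knowledge, none of this work decides whether the vector FOGM tolerates an arbitrary step size.

In this paper we answer that question. Let $d$ be the dimension, $m$ the number of steps that each coordinate remembers, and $K/L$ the largest step size that the rule can produce. Put
$$K_m=2+2\cos\frac{\pi}{m+2},\qquad\text{so that } K_1=3 \text{ and } K_m<4 .$$
For $1<\alpha<2$ and finite $K$, the results are as follows. "Stable" means ultimately bounded on every function of the class, and "fails" means exponential divergence on some function of the class.

| Class | $d\le m+1$ | $d\ge m+2$ |
|---|---|---|
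| Strongly convex quadratics | Stable for all $K$ | Stable if $K<K_m$. Fails if $K>K_m$, provided $m=1$ or $\alpha>3/2$. |
| Smooth convex, quadratic growth | Stable for all $K$ | Stable if $K<5/2$. Fails on an open set of initial data if $K>K_m$, or if $K>(3+\sqrt5)/2$ and $d$ is large. |

The cause of failure is that a coordinate which has been at rest uses a large step size. A move of another coordinate can give it a large partial derivative, and it then overshoots and disturbs the next one. With $m+2$ coordinates, each has time to come to rest before its next turn.

Several tools come from earlier work. The number $\cos\frac{\pi}{m+2}$ enters through Fejér's extremal trigonometric polynomial [10]. The nonquadratic examples use smooth convex interpolation [11], with a cyclic symmetry as in the heavy-ball counterexamples of [12].

Section II gives the definitions. Section III proves the stability results, and Section IV the divergence results. Section V presents a modified FOGM that is stable in every dimension. Section VI contains two examples, and Section VII concludes.

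## II. Preliminaries and componentwise FOGM

**Definition 1.** The class $\mathcal F_L^d$ consists of the convex functions $f:\mathbb R^d\to\mathbb R$ that have an $L$-Lipschitz gradient and satisfy
$$f(x)-f(x^*)\ge\tfrac\lambda2\|x-x^*\|^2\quad\text{for all }x,$$
for some point $x^*$ and some $\lambda>0$. The quadratics in this class form $\mathcal Q_L^d$.

Throughout, $1<\alpha<2$, $\beta=\alpha-1$, $\rho>0$, $\delta\ge0$, and $m\ge1$ is an integer. Write
$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad \Delta_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k .$$
From initial data $x_{-m},\dots,x_0$, the componentwise FOGM computes
$$\Delta_{k,i}=-\varphi(s_{k,i})\,g_{k,i},\qquad s_{k,i}=\sum_{j=1}^m|\Delta_{k-j,i}|,\qquad \varphi(s)=\rho(s+\delta)^{-\beta}.\tag{1}$$
We call $s_{k,i}$ the *memory* of coordinate $i$, and we set $K=L\varphi(0)$. If $\delta=0$, then $K=\infty$, and an orbit is required to have all memories positive.

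**Remark 1.** For $m=1$ and $\delta=0$, (1) is the vector method of [1, Remark 1]. For $m=1$ and $\delta>0$, it is the modified method of [1, Section IV], applied to each component. We include $m>1$ to find out whether a longer memory helps.

**Definition 2.** The method is *stable on* $f$ if there is $B<\infty$ such that $\limsup_k\|x_k-x^*\|\le B$ for all initial data. An orbit *diverges exponentially* if $\|x_k\|\ge r^k$ for some $r>1$ and all large $k$.

Replacing $(f,\rho)$ by $(f/L,\rho L)$ changes neither the orbits nor $K$. In the proofs we therefore take $L=1$, $x^*=0$ and $f(0)=0$, unless stated otherwise. The standard inequalities for smooth convex functions [13, Theorem 2.1.5] give
$$f_{k+1}-f_k\le\langle g_{k+1},\Delta_k\rangle-\tfrac12\|y_k\|^2\le\langle g_k,\Delta_k\rangle+\tfrac12\|\Delta_k\|^2,\tag{2}$$
$$\|y_k\|^2\le\langle y_k,\Delta_k\rangle,\qquad \tfrac12\|g_k\|^2\le f_k\le\tfrac2\lambda\|g_k\|^2.\tag{3}$$
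The last bound follows from $f_k\le\langle g_k,x_k\rangle$ and quadratic growth.

## III. Stability analysis of FOGM

In this section $\delta>0$, $f\in\mathcal F_L^d$ and $k\ge3m$. Constants may depend on $f$, $d$ and the parameters of the method, but not on the orbit or the time. Define
$$w_k=-\langle g_k,\Delta_k\rangle=\sum_i\frac{\Delta_{k,i}^2}{\varphi(s_{k,i})},\qquad W_k=\sum_{j=0}^{3m}w_{k-j}.$$
Since $\varphi\le K$, we have $\|\Delta_l\|^2\le Kw_l$ for $l\ge0$, and hence
$$s_{l,i}\le\sqrt{mKW_k}\qquad(k-2m\le l\le k).\tag{4}$$
In particular $w_k\ge\varphi(\sqrt{mKW_k})\|g_k\|^2$. By (3), there is an increasing function $H$ such that
$$f_k\le H(W_k).\tag{5}$$

Given $0<\varepsilon<1$, call coordinate $i$ *fast at time* $l$ if $\varphi(s_{l,i})>\varepsilon^2$. Let $\Pi_l$ be the projection onto these coordinates, and let $v_l=\Pi_l\Delta_l$. The first lemma shows that a fast coordinate has recently had both small moves and small partial derivatives.

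**Lemma 1.** *There is $C_\varepsilon$ such that, with $E_k=\varepsilon\sqrt{W_k}+C_\varepsilon$,*
$$\|\Delta_l-v_l\|\le E_k,\qquad \sqrt d\,\|\Pi_l\Delta_{l-j}\|\le E_k,\qquad \|\Pi_lg_{l-j}\|\le E_k$$
*whenever $k-m\le l\le k$ and $1\le j\le m$.*

*Proof.* The definition of $w_l$ gives $\|\Delta_l-v_l\|^2\le\varepsilon^2w_l$. If $i$ is fast at time $l$, then $s_{l,i}\le S:=(\rho/\varepsilon^2)^{1/\beta}$, so $|\Delta_{l-j,i}|\le S$. By (1) and (4),
$$|g_{l-j,i}|\le \frac S\rho\big(\delta+\sqrt{mKW_k}\big)^\beta .$$
Since $\beta<1$, all three bounds hold for large $C_\varepsilon$. ∎

We write $\nu_k$ for any *negligible* quantity, meaning that for every $\varepsilon>0$ there is a constant $C$ with $|\nu_k|\le\varepsilon W_k+C$.

**Corollary 1.** *Along every orbit,*
$$\begin{aligned}
\langle\Delta_k,\Delta_{k-j}\rangle&=\nu_k&&(1\le j\le m),\\
\langle\Delta_k,y_{k-j}\rangle&=\nu_k&&(2\le j\le m),\\
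\langle\Delta_k,y_{k-1}\rangle&\le-\|\Delta_k\|^2/K+\nu_k.
\end{aligned}\tag{6}$$

*Proof.* All vectors in (6) have norm at most $\sqrt{KW_k}$. Replacing $\Delta_k$ by $v_k$ thus changes each inner product, and $\|\Delta_k\|^2$, by at most $E_k\sqrt{KW_k}$. By Lemma 1, the same number bounds $|\langle v_k,\Delta_{k-j}\rangle|$ and $|\langle v_k,g_{k-j}\rangle|$ for $1\le j\le m$. The only remaining term is $\langle v_k,g_k\rangle\le-\|v_k\|^2/K$. Finally, $E_k\sqrt{W_k}\le2\varepsilon W_k+C_\varepsilon^2/\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Lemma 2.** *Suppose that, for some constants $\gamma,C>0$, every orbit satisfies*
$$f_{k+1}\le f_p+CW_p+\sum_{l=p}^k(\nu_l-\gamma w_l)\qquad(3m\le p\le k).\tag{7}$$
*Then the method is stable on $f$.*

*Proof.* We have $\sum_{l=p}^kW_l\le(3m+1)(W_p+\sum_{l=p}^kw_l)$. Hence there are positive constants $c,C_1,C_2$ with
$$f_{k+1}\le f_p+C_1W_p+\sum_{l=p}^k(C_2-cW_l).$$
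Let $T=(C_2+1)/c$. Since $f\ge0$, infinitely many times $l$ satisfy $W_l\le T$. For large $k$, let $p$ be the last such time not exceeding $k$. Then (5) gives $f_{k+1}\le H(T)+C_1T+C_2$, and quadratic growth bounds $\|x_{k+1}\|$. ∎

### A. Arbitrary step size in low dimension

**Theorem 1.** *If $\delta>0$ and $d\le m+1$, then FOGM (1) is stable on every $f\in\mathcal F_L^d$ for arbitrary $\rho$.*

*Proof.* Define
$$V_k=f_k+\sum_{j=1}^{3m}\Big(1-\frac j{3m+1}\Big)w_{k-j}.$$
By (2),
$$V_{k+1}-V_k\le\tfrac12\|\Delta_k\|^2-\frac{W_k}{3m+1}.\tag{8}$$

*Step 1: descent when the recent moves are relatively small.* Fix $\varepsilon$, and suppose that $f_k$ is sufficiently large and $W_k/f_k$ sufficiently small. If coordinate $i$ is fast at a time $l\in[k-m,k]$, then Lemma 1 gives
$$|g_{k,i}|\le E_k+\sum_{t=l-1}^{k-1}\|\Delta_t\|\le E_k+(m+1)\sqrt{KW_k}.$$
The largest entry of $g_k$ has modulus at least $\sqrt{\lambda f_k/(2d)}$, so its coordinate is not fast at any of these times. The $m+1$ vectors $v_{k-m},\dots,v_k$ are therefore supported on a common set of at most $d-1\le m$ coordinates.

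Either some $v_l$ is zero, or two of them, $v_l$ and $v_{l'}$ with $l<l'$, have an entry of largest modulus in the same coordinate. In the second case $\|v_l\|\le\sqrt d\,\|\Pi_{l'}\Delta_l\|\le E_k$. In both cases $\|\Delta_l\|\le2E_k$. Moreover, for $l<t\le k$,
$$\|\Delta_t\|\le K\|\Pi_tg_t\|+E_k\le K\|\Delta_{t-1}\|+(K+1)E_k .$$
Thus $\|\Delta_k\|\le C_0E_k$, where $C_0$ depends only on $K$ and $m$. Choose $\varepsilon$ with $C_0^2\varepsilon^2\le1/(6m+2)$. Then (8) gives
$$V_{k+1}-V_k\le C-\frac{W_k}{6m+2}.\tag{9}$$

*Step 2: rescaling.* Suppose that the method is not stable. For each $N$ there are then an orbit and a time $k\ge3m+N$ such that
$$M:=V_{k+1}\ge N,\qquad V_l\le M+1\quad(k-N\le l\le k).$$
Indeed, use a record value of $V$ if some orbit has $V$ unbounded. Otherwise use a late value close to $\limsup V$, on an orbit where this limit is large.

Shift time so that $k=0$, and let $N\to\infty$. Along a subsequence, for every $l\le1$,
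$$x_l/\sqrt M\to X_l,\qquad g_l/\sqrt M\to G_l,\qquad f_l/M\to F_l\le1 .$$
Put $D_l=X_{l+1}-X_l$ for $l\le0$.

*Case 1: all $D_l$ vanish.* Then $W_0/M\to0$, so $f_1/M\to1$, and $f_0/M\to1$ by (2). Step 1 applies, and $W_0\to\infty$ by (5). Now (9) contradicts $V_1-V_0\ge-1$.

*Case 2: $D_{l_0}\ne0$ for some $l_0$.* If $D_{l,i}\ne0$, the corresponding step sizes stay away from zero, so $s_{l,i}$ stays bounded. By (1), $g_{l-j,i}=O(M^{\beta/2})$ for $1\le j\le m$. Therefore
$$D_{l,i}\ne0\ \Longrightarrow\ D_{l-j,i}=G_{l-j,i}=0\quad(1\le j\le m).\tag{10}$$
Since $|D_{l,i}|\le K|G_{l,i}|$, it follows that
$$\|D_l\|\le K\|G_l-G_{l-1}\|\le K\|D_{l-1}\|.$$
Hence $D_l\ne0$ for all $l\le l_0$, and any $m+1$ consecutive ones have disjoint supports. This forces $d=m+1$. It also forces each such $D_l$ to be supported on one coordinate $i_l$, with $i_l$ periodic of period $m+1$.

For $l\le l_0-m-1$, (10) shows that $G_l$ is supported on $i_l$ and that $G_{l+1}$ vanishes there. So $\langle G_{l+1},D_l\rangle=0$ and $\|G_{l+1}-G_l\|\ge\|G_l\|$. Passing to the limit in (2) and (3),
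$$F_{l+1}\le F_l-\tfrac12\|G_l\|^2\le(1-\lambda/4)F_l .$$
These values are positive by (3), because $G_l\ne0$. Thus $F_l\to\infty$ as $l\to-\infty$, which contradicts $F_l\le1$. ∎

### B. Step sizes that are stable in every dimension

**Theorem 2.** *If $K<K_m$, then FOGM (1) is stable on every $f\in\mathcal Q_L^d$, for every $d$.*

*Proof.* Let $f(x)=\frac12x^{\mathsf T}Ax$ and $B=I-A\succeq0$. Then
$$f_{l+1}-f_l=-w_l+\tfrac12\|\Delta_l\|^2-\tfrac12\Delta_l^{\mathsf T}B\Delta_l.\tag{11}$$
Since $B\Delta_t=\Delta_t-y_t$, Corollary 1 gives
$$\Delta_l^{\mathsf T}B\Delta_{l-1}\ge\|\Delta_l\|^2/K+\nu_l,\qquad \Delta_l^{\mathsf T}B\Delta_{l-j}=\nu_l\quad(2\le j\le m).\tag{12}$$

Put $\theta=\cos\frac\pi{m+2}$. Let $c_i=\sqrt{2/(m+2)}\,\sin\frac{i\pi}{m+2}$ for $1\le i\le m+1$, and $c_i=0$ for the other integers. Define $t_j=(-1)^j\sum_ic_ic_{i+j}$. Then $t_0=1$, $t_{\pm1}=-\theta$, and $t_j=0$ for $|j|>m$.

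The matrices $(t_{l-l'})$ and $(\Delta_l^{\mathsf T}B\Delta_{l'})$, with $p\le l,l'\le k$, are both Gram matrices. The trace of their product is therefore nonnegative. With (12), this gives
$$\sum_{l=p}^k\Delta_l^{\mathsf T}B\Delta_l\ge\frac{2\theta}K\sum_{l=p+1}^k\|\Delta_l\|^2+\sum_{l=p}^k\nu_l .$$
Summing (11), we obtain
$$f_{k+1}-f_p\le\frac\theta K\|\Delta_p\|^2+\sum_{l=p}^k\Big[-w_l+\Big(\frac12-\frac\theta K\Big)\|\Delta_l\|^2+\nu_l\Big].$$
Since $\|\Delta_l\|^2\le Kw_l$, inequality (7) holds with $\gamma=\min\{1,(K_m-K)/2\}$. Lemma 2 completes the proof. ∎

**Theorem 3.** *If $K<5/2$, then FOGM (1) is stable on every $f\in\mathcal F_L^d$, for every $d$.*

*Proof.* Adding one third of the first inequality in (3) to the first inequality in (2) gives
$$f_{l+1}-f_l\le-w_l+\tfrac43\langle y_l,\Delta_l\rangle-\tfrac56\|y_l\|^2 .$$
By (6), $0\le-\langle y_l,\Delta_{l+1}\rangle-\|\Delta_{l+1}\|^2/K+\nu_{l+1}$. Add two thirds of this inequality. Then use $\langle y,z\rangle-\frac56\|y\|^2\le\frac3{10}\|z\|^2$ with $z=\frac43\Delta_l-\frac23\Delta_{l+1}$. The cross term in $\|z\|^2$ is negligible, so
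$$f_{l+1}-f_l\le-w_l+\tfrac8{15}\|\Delta_l\|^2+\Big(\frac2{15}-\frac2{3K}\Big)\|\Delta_{l+1}\|^2+\nu_{l+1}.$$
Sum this over $p\le l<k$, and use (2) for $l=k$. The result is
$$f_{k+1}-f_p\le\tfrac8{15}\|\Delta_p\|^2-\sum_{l=p}^kw_l+\sum_{l=p+1}^k\Big[\frac23\Big(1-\frac1K\Big)\|\Delta_l\|^2+\nu_l\Big].$$
Hence (7) holds with $\gamma=\min\{1,(5-2K)/3\}$, and Lemma 2 applies. ∎

## IV. Divergence analysis of FOGM

For $n\ge3$, extend the standard basis of $\mathbb R^n$ to all integer indices by $e_{k+n}=\sigma e_k$, where $\sigma=(-1)^{n+1}$. Let $P$ be the orthogonal matrix with $Pe_k=e_{k+1}$. For $r>1$, put
$$A=(r+r^{-1})I-P-P^{-1},\qquad X_k=\sum_{l<k}r^le_l .$$
The eigenvalues of $-P$ are the $n$th roots of $-1$. Thus $A\succ0$, and its largest eigenvalue is $\Lambda=r+r^{-1}+2\cos\frac\pi n$. Direct computation gives
$$X_{k+1}=rPX_k=X_k+r^ke_k,\qquad AX_k=r^ke_{k-1}-r^{k-1}e_k.\tag{13}$$
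So $X_{k+1}$ arises from $X_k$ by a gradient step of size $r$ in the single coordinate $e_k$. The partial derivative of that coordinate vanishes at the preceding $n-2$ times. For $n=m+2$, we have $r\Lambda\to K_m$ as $r\downarrow1$.

The sequence $X_k$ is not itself an orbit of (1), because coordinate $e_{k-1}$ would also move. We correct this first by changing the sequence, and then by changing the function.

### A. Quadratic functions

**Lemma 3.** *Let $0<\omega<1$. Let vectors $u_k\perp e_k$ and numbers $z_k$ vanish for $k<k_0$ and satisfy $\|u_k\|,|z_k|\le r^{\omega k}$. Then there are points $x_k$ and numbers $J_k$, $k\in\mathbb Z$, with*
$$x_{k+1}-x_k=J_ke_k+u_k,\qquad\langle Ax_k,e_{k+1}\rangle=z_k,$$
$$\|x_k-X_k\|+|J_k-r^k|\le Cr^{\omega k}.$$
*The constant $C$ depends only on $r,\omega,n$. Each $x_k$ and $J_k$ is continuous in $(u,z)$ for the product topology.*

*Proof.* Define
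$$U_k=\sum_{l<k}u_l,\qquad \zeta_k=z_k-\langle AU_k,e_{k+1}\rangle,\qquad c_{k+1-n}=\sigma\zeta_k-\zeta_{k-n}.$$
These sequences are $O(r^{\omega k})$ and vanish for all sufficiently negative indices. Set
$$J_l=r^l+\sum_{t\in\mathbb Z}\frac{r^{-|l-t|}}{r-r^{-1}}\,c_t,\qquad x_k=\sum_{l<k}J_le_l+U_k .$$
Since $0<\omega<1$, the series converge uniformly in the data. This gives the bounds and the continuity. Also $(r+r^{-1})J_l-J_{l-1}-J_{l+1}=c_l$, so
$$A(x_k-U_k)-\sum_{l\le k-2}c_le_l\in\operatorname{span}\{e_{k-1},e_k\}.$$
Consequently $\langle A(x_k-U_k),e_{k+1}\rangle=\sum_{t\ge1}\sigma^tc_{k+1-tn}$, and this sum telescopes to $\zeta_k$. ∎

**Theorem 4.** *Let $d\ge m+2$ and $K_m<K\le\infty$. Assume that $m=1$ or $\alpha>3/2$. Then FOGM (1) has an exponentially divergent orbit on some $f\in\mathcal Q_L^d$.*

*Proof.* First let $d=n=m+2$. Choose $r>1$ with $r\Lambda<K$, and take $f(x)=\frac L{2\Lambda}x^{\mathsf T}Ax$. Absorb the factor $L/\Lambda$ into $\rho$. The gradient is then $Ax$, and $\varphi(0)=K/\Lambda>r$. Hence $\varphi(s_*)=r$ for some $s_*>0$.

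Choose $\omega\in(1-\beta,1)$. If $m\ge2$, also require $\omega<\beta$, which is possible because $\beta>1/2$. For large $k_0$, let $\mathcal U$ be the set of sequences $u_k\perp e_k$ that vanish for $k<k_0$ and, for $k\ge k_0$, satisfy
$$\|u_k\|\le r^{\omega k},\qquad \frac{s_*}4\le\langle u_k,e_{k+1}\rangle\le2s_*,\qquad|\langle u_k,e_{k+j}\rangle|\le\frac{s_*}{2m}\quad(2\le j\le m).$$
This set is nonempty, convex, and compact in the product topology. For $u\in\mathcal U$, put
$$z_k=-\frac1\rho\langle u_k,e_{k+1}\rangle\Big(\delta+\sum_{j=1}^m|\langle u_{k-j},e_{k+1}\rangle|\Big)^\beta.\tag{14}$$
Then $|z_k|\le Cr^{\beta\omega k}\le r^{\omega k}$ for $k\ge k_0$, so Lemma 3 provides $x_k$ and $J_k$. Write $s_k(e)=\sum_{j=1}^m|\langle\Delta_{k-j},e\rangle|$ for the memory of coordinate $e$ along this sequence. All estimates below are uniform in $u$ and $k_0$.

We define a new sequence $u'$, zero before $k_0$, by specifying the $m+1$ components of $u_k'\perp e_k$. For $2\le j\le m+1$, let
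$$\langle u'_k,e_{k+j}\rangle=-\varphi(s_k(e_{k+j}))\,\langle Ax_k,e_{k+j}\rangle.\tag{15}$$
This coordinate made the jump $J_{k+j-n}$ within the last $m$ steps, so its step size is $O(r^{-\beta k})$. By (13), the right side of (15) is $O(r^{(1-\beta)k})$ for $j=m+1$. For $2\le j\le m$ it is $O(r^{(\omega-\beta)k})$, which tends to zero.

Next, $\eta_k:=-J_k/\langle Ax_k,e_k\rangle$ tends to $r$, again by (13). Let
$$\langle u'_k,e_{k+1}\rangle=\varphi^{-1}(\eta_{k+1})-\sum_{j=2}^m|\langle u_{k+1-j},e_{k+1}\rangle|.\tag{16}$$
The first term tends to $s_*$, and the sum is at most $s_*/2$.

For large $k_0$, these estimates show that $u\mapsto u'$ maps $\mathcal U$ into itself. The map is continuous. By the Schauder–Tychonoff theorem [14], a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point.

At a fixed point, (1) holds for every $k\ge k_0+m$:

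- For $e_k$, (16) gives $\varphi(s_k(e_k))=\eta_k$.
- For $e_{k+1}$, use (14) and $\langle Ax_k,e_{k+1}\rangle=z_k$. The memory in (14) is positive, because it contains $|\langle u_{k-m},e_{k+1}\rangle|$, which is nonzero by (13) and (15).
- For the other coordinates, use (15).

After a shift of time this is an orbit, and $\|x_k\|\sim r^k\|X_0\|$.

If $d>n$, add a term $\frac L2x_i^2$ for each new coordinate. Place that coordinate on the two-cycle $\pm c$ determined by $L\varphi(2mc)=2$, in the original units. ∎

### B. Open sets of divergent initial data

The orbit in Theorem 4 is specially chosen. We now make the gradient constant near each $X_k$, so that divergence persists when the initial data are perturbed. The normalization $L=1$ is again in force.

**Lemma 4.** *Let $K<\infty$ and $n\ge q+m+1$. Let $p_0=-1/K$, and let $p_1,\dots,p_q$ be nonzero. Put*
$$G_k=\sum_{j=0}^qp_jr^{k-j}e_{k-j},\qquad Y_k=X_k-G_k,\qquad h(y)=b+\langle G_0,y-Y_0\rangle,$$
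*where $b>0$. Suppose that*
$$h(0)<0,\qquad h(Y_l)<br^{2l}\quad(l\in\mathbb Z,\ l\ne0).\tag{17}$$
*Then, for some $f\in\mathcal F_1^n$, FOGM (1) diverges exponentially from a nonempty open set of initial data.*

*Proof.* Let $h_k(y)=r^{2k}h((rP)^{-k}y)=\langle G_k,y\rangle+r^{2k}h(0)$. Choose $\varepsilon>0$ with $\varepsilon\|Y_0\|^2<b$, and define
$$\psi(y)=\max\Big\{\varepsilon\|y\|^2,\ \sup_kh_k(y)\Big\},\qquad f(x)=\min_y\Big\{\psi(y)+\tfrac12\|x-y\|^2\Big\}.$$
Uniformly on bounded sets, $h_k\to0$ as $k\to-\infty$ and $h_k\to-\infty$ as $k\to\infty$. So $\psi$ is finite and convex, with $\psi(0)=0$. Its Moreau envelope $f$ is convex and has a $1$-Lipschitz gradient. It satisfies $f(0)=0$ and $f(x)\ge\frac\varepsilon{1+2\varepsilon}\|x\|^2$. Thus $f\in\mathcal F_1^n$.

By (17), $h_k(Y_0)<b=h_0(Y_0)$ for $k\ne0$. Hence $\psi=h_0$ on a ball of some radius $c>0$ about $Y_0$. Since $\psi(rPy)=r^2\psi(y)$, we obtain
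$$\nabla f(x)=G_k\quad\text{whenever }\|x-X_k\|<cr^k.\tag{18}$$

Now drive recursion (1) with the prescribed gradients $G_k$. Each coordinate alternates between $q+1$ nonzero partial derivatives and at least $m$ zero ones. The zeros erase its memory. This determines a sequence of moves $\bar\Delta_k$, and any other starting memories produce the same moves after $2n$ steps.

Coordinate $e_k$ moves by $-Kp_0r^k=r^k$ at time $k$. Its next $q$ moves are $O(r^k)$, and hence, by (1), at least a constant times $r^{(1-\beta)k}$ in modulus. The step sizes of these $q$ moves therefore tend to zero as $k\to\infty$. It follows that $\bar\Delta_k=r^ke_k+o(r^k)$.

Start at $X_{k_0}$ with $k_0$ large and with previous moves $\bar\Delta_{k_0-m},\dots,\bar\Delta_{k_0-1}$. By induction and (18), the orbit makes the moves $\bar\Delta_k$ and satisfies $\|x_k-X_k\|<cr^k/2$. For nearby initial data, the first $2n$ iterates remain close by continuity. All later moves are exactly $\bar\Delta_k$, so these orbits also stay in the balls (18). ∎

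**Theorem 5.** *Let $K<\infty$. In each of the following cases there is $f\in\mathcal F_L^d$ on which FOGM (1) diverges exponentially from a nonempty open set of initial data.*

1. *$K>K_m$ and $d\ge m+2$.*
2. *$K>(3+\sqrt5)/2$ and $d$ is sufficiently large in terms of $K$ and $m$.*

*Proof.* Decoupled quadratic coordinates can always be added, so it suffices to apply Lemma 4 in one dimension $n$.

*Case 1.* Let $n=m+2$, choose $r>1$ with $r\Lambda<K$, and put $\hat A=(r/K)A$. Then $0\prec\hat A\prec I$. By (13), $G_k=\hat AX_k$ has the required form, with $q=1$ and $p_1=r^2/K$.

The strictly convex quadratic $Q(y)=\frac12y^{\mathsf T}\hat A(I-\hat A)^{-1}y$ has gradient $G_k$ at $Y_k$. Its matrix commutes with $P$, so $Q(Y_l)=r^{2l}Q(Y_0)$. With $b=Q(Y_0)$, the function $h$ is the tangent plane of $Q$ at $Y_0$. Strict convexity gives (17).

*Case 2.* Let $\tau=(\sqrt5-1)/2$ and $\bar K=(3+\sqrt5)/2$. Put $\pi_0=-1$ and $\pi_j=\tau^{j-1}$ for $j\ge1$. Since $1-\tau^2=\tau$,
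$$\sum_{j\ge0}\pi_j^2=\bar K,\qquad\sum_{j\ge0}\pi_j\pi_{j+l}=0\quad(l\ge1).\tag{19}$$
Take $p_j=\pi_j/K$ for $j\le q$, and $b=(K-\bar K)/(4K^2)$. Let $N=n-q-1$.

For $0<|l|\le N$, the inner products below can be computed as if all the $e_k$ were orthonormal. We have $\|G_0\|^2\le\bar K/K^2$. Also $\langle G_0,X_l-X_0\rangle$ equals $p_0$ for $l>0$, and is at most $-p_1r^{-2}$ for $l<0$. Thus
$$\langle G_0,Y_l-Y_0\rangle\le-\frac1{Kr^2}+\frac{\bar K}{K^2}+|\langle G_0,G_l\rangle|.$$
By (19), we can first take $q$ large and then $r$ close to $1$ so that the right side is at most $-2b$. This choice is uniform in $l$ and $n$. Hence $h(Y_l)\le-b$ for $0<|l|\le N$.

With $q$ and $r$ fixed, $\|Y_l\|\le Cr^l$ for a constant independent of $n$. The point $0$ and the points $Y_l$ with $l<-N$ lie within $2Cr^{-N}$ of $Y_{-N}$. So $h$ is negative at all of them when $n$ is large. For $l>N$ and large $n$, we have $h(Y_l)\le C'r^l<br^{2l}$. This proves (17). ∎

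Theorems 1, 2, 4 and 5 combine as follows.

**Corollary 2.** *Let $\delta>0$. FOGM (1) is stable for every $\rho$ and every $f\in\mathcal F_L^d$ if and only if $d\le m+1$. For $m=1$ and $d\ge3$, the supremum of the values $K$ for which it is stable on all of $\mathcal Q_L^d$ equals $3$.*

**Remark 2.** The choice of $\delta$ that [1] recommends for exact convergence corresponds to $K\le1$. It is not affected by these counterexamples, but it requires knowledge of $L$.

## V. Modified FOGM and further discussion

The divergent orbits exploit the fact that the step size is chosen before the current partial derivative is seen. Removing this delay restores stability. Replace the memory in (1) by
$$s_{k,i}=\max\Big\{\sum_{j=1}^m|\Delta_{k-j,i}|,\ |\rho g_{k,i}|^{1/\alpha}\Big\},\tag{20}$$
and let $\Delta_{k,i}=0$ when $g_{k,i}=0$.

**Theorem 6.** *The method with memory (20) is stable on every $f\in\mathcal F_L^d$, for all $d$, $\rho>0$ and $\delta\ge0$.*

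*Proof.* Now $|\Delta_{k,i}|\le|\rho g_{k,i}|^{1/\alpha}$, so
$$|g_{k,i}\Delta_{k,i}|\ge|\Delta_{k,i}|^{2+\beta}/\rho\ge\Delta_{k,i}^2-\rho^{2/\beta}.$$
By (2), $f_{k+1}-f_k\le-w_k/2+d\rho^{2/\beta}/2$, which gives (7).

A bound on $W_k$ bounds $\Delta_{k-m},\dots,\Delta_k$. Since $\rho|g_{k,i}|=|\Delta_{k,i}|(s_{k,i}+\delta)^\beta$ and $\beta<\alpha$, it also bounds $g_k$. Thus (5) holds, and the proof of Lemma 2 applies unchanged. ∎

**Remark 3.** Unlimited memory does not prevent exponentially large transients. Consider any componentwise rule that uses the step size $K/L$ for a coordinate whose previous partial derivatives were all zero. Apply it to the quadratic with Hessian $\frac L4\operatorname{tridiag}(-1,2,-1)$, the classical chain of [13], starting where $g_0=e_1$. Coordinate $k+1$ first moves at time $k$, and induction gives $g_{k,k+1}=(K/4)^k$ for $k<d$. For $K>4$, the gradient grows by a factor exponential in the dimension.

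## VI. Illustrative examples

Both examples use $m=1$ and $d=3$, and both are verified analytically.

**Example 1.** Let $f(x)=\frac72\|x\|^2-(x_1+x_2+x_3)^2$, whose Hessian has eigenvalues $1,7,7$. At $(1,2,4)$ the gradient is $(-7,0,14)$. A unit step in the first coordinate leads to $(8,2,4)$, which is twice a cyclic shift of the starting point. The second coordinate has been at rest and is the next to jump.

This is sequence (13) with $r=2$, up to scale. By the proof of Theorem 4, FOGM (1) has an orbit growing like $2^k$ whenever $\rho\delta^{-\beta}>1$. When $\delta=0$, it has one for every $\rho>0$.

**Example 2.** Let $\ell(t)=\log(1+e^t)$, and consider the logistic regression loss
$$f(x)=\ell(2x_1-x_2)+\ell(2x_2-x_3)+\ell(2x_3-x_1)+\ell(-x_1-x_2-x_3).$$
The four data vectors span $\mathbb R^3$ and sum to zero. So $f$ is strictly convex and coercive, and its gradient is Lipschitz and bounded by some number $G$. The conventional GM is bounded on $f$ for every $\rho$, because
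$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\rho(f_k-f(x^*))+\rho^2G^2 .$$

In contrast, *for $\delta=0$ and every $\rho>0$, FOGM (1) diverges from a nonempty open set of initial data.* To prove this, write the current point as $(X,Y,Z)$ and the previous step lengths as $(s_1,s_2,s_3)$. For large $T$, consider the nonempty open set given by
$$X>T,\qquad Y>20X,\qquad 30Y<Z<e^{\beta X/4},$$
$$e^{-2X}<s_1<e^{-X/2},\qquad Y^{-1}<s_2<1,\qquad Z/2<s_3<Z.$$
Uniformly on this set, as $T\to\infty$,
$$\partial_1f=-1+o(1),\qquad\partial_2f=-(1+o(1))e^{2X-Y},\qquad\partial_3f=2+o(1).$$
The next point is therefore $(X+d_1,\,Y+d_2,\,Z-d_3)$, where
$$\tfrac\rho2e^{\beta X/2}<d_1<2\rho e^{2\beta X},\qquad \tfrac\rho2e^{-Y}<d_2<2\rho Ye^{-0.9Y},\qquad\rho Z^{-\beta}<d_3<6\rho Z^{-\beta}.$$
Using the cyclic symmetry of $f$, relabel the state as
$$(X',Y',Z')=(Y+d_2,\ Z-d_3,\ X+d_1),\qquad(s_1',s_2',s_3')=(d_2,d_3,d_1).$$

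For large $T$, this state satisfies the same inequalities. We have $d_2,d_3<1$ and $d_1>30Z$, which give $X'>T$, $Y'>20X'$, $Z'>30Y'$ and $Z'/2<s_3'<Z'$. Next, $Z'<e^{5\beta X}<e^{\beta X'/4}$. The bounds on $s_1'$ and $s_2'$ follow from those on $d_2$ and $d_3$, using $\beta<1$.

The set is thus invariant up to relabeling. Every three steps, the smallest coordinate grows from $X$ to at least $\frac\rho2e^{\beta X/2}-1$. The iterates grow like a tower of exponentials.

## VII. Conclusion

For $\delta>0$ and smooth convex functions with quadratic growth, the componentwise FOGM tolerates an arbitrary step size exactly when the dimension is at most $m+1$. For the original method this means at most two variables. From three variables on, its stability threshold on strongly convex quadratics is $3/L$, compared with $2/L$ for the GM. No finite memory raises the dimension-independent threshold for the general class above $(3+\sqrt5)/(2L)$. Using the current partial derivative in the step size removes the obstruction.

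We have not determined the exact threshold for the general class within $[5/2,(3+\sqrt5)/2]$. Also open are the behavior at $K=K_m$, the sharpness of $K_m$ on quadratics when $m\ge2$ and $\alpha\le3/2$, and whether divergence on a quadratic can occur on a set of positive measure.
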